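# Federated Log-Concave Sampling at the Cost of a Cutting-Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

When the terms of a convex loss $F$ are stored on different devices, the cost of learning is measured in communicated bits. It has been known since 1987 that two devices can minimize such a loss on $\mathbb R^d$ with $\tilde O(d^2)$ bits, however badly it is conditioned. We show that they can also sample from the posterior $\pi\propto\exp(-F)$ within this budget. The protocol needs no smoothness, strong convexity or warm start, and the accuracy and the scale of the problem enter only through logarithms. The result holds for any fixed number of devices and includes uniform sampling from an intersection of convex bodies. To our knowledge, the best previous bound in this generality was $\tilde O(d^{3.5})$. Our main tool samples a posterior with prior $\mathcal N(0,\Sigma)$ and a convex $G$-Lipschitz loss using $\tilde O(d+G\sqrt{\operatorname{tr}\Sigma})$ bits per device.

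## 1 Introduction

In federated learning, each device holds one term of the training loss and can describe it to the others only through a limited channel. Gradient methods send about $d$ numbers per iteration, and their iteration count grows with the condition number $\kappa$. Cutting-plane methods avoid this dependence: Tsitsiklis and Luo [25] showed that $\tilde O(d^2)$ bits suffice to minimize a sum of two convex functions.

Bayesian inference asks for samples from $\exp(-F)$ rather than a minimizer. Gradient methods have well-studied sampling counterparts, but no sampler was known to match the cutting-plane bound. A minimizer is certified by a few supporting hyperplanes, whereas a sample depends on volume, which a few hyperplanes determine very poorly.

We show that sampling nevertheless fits within the same budget. The devices simulate a kinetic Langevin chain whose position is public and whose momentum is partly private. Cutting planes supply an initial geometry for this chain, and polylogarithmically many samples correct it.

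### 1.1 Related Work

The bit complexity of convex optimization was introduced in [25] and developed in [1, 10, 26]. Federated samplers based on Langevin or Hamiltonian dynamics are analyzed in [8, 18, 23, 28]. They assume smoothness together with strong convexity or a log-Sobolev inequality, and their costs are polynomial in $\kappa$ and $1/\varepsilon$.

The strongest earlier bounds come from simulating a centralized sampler, at a cost of $d$ numbers per gradient query or one number per value query. For smooth, strongly convex losses, the gradient complexity is subpolynomial in $d$ and scales as $\sqrt\kappa$ [21, 29]. For general convex losses, the known samplers first put the target in isotropic position, which takes $\tilde O(d^{3.5})$ value queries [14, 16]. Table 1 compares these bounds with ours.

| Method | Assumption | Bits |
|---|---|---|
| Federated Langevin [8, 23, 28] | Smooth, and strongly convex or log-Sobolev | $\mathrm{poly}(d,\kappa,1/\varepsilon)$ |
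| Simulated gradient queries [29] | Smooth and strongly convex | $d\sqrt\kappa$, up to subpolynomial factors |
| Simulated value queries [16] | Convex | $\tilde O(d^{3.5})$ |
| **This paper** | **Convex** | $\tilde O(d^2)$ |

*Table 1: Communication sufficient for sampling with a fixed number of devices.*

Several of our tools come from earlier work. Our convergence proof adapts Lu's Wasserstein method for entropy decay [20] to discrete time and matrix friction. Adding position noise to a kinetic sampler appears in [17], and storing unsent gradients is error feedback [22]. Rejection sampling of diffusion paths is used in [5, 6], and rejection sampling as a means of compression in [13]. Drawing the Langevin noise from a common seed was suggested in [23]. We also use the method of inscribed ellipsoids [24], softened constraints as in [2], and an epigraph lifting as in [16].

### 1.2 Contributions

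- We give a protocol for posteriors with a Gaussian prior and a convex Lipschitz loss. It uses $\tilde O(d+G\sqrt{\operatorname{tr}\Sigma})$ bits per device (Theorem 1).
- After $\tilde O(d)$ cutting planes, we use polylogarithmically many samples to find a Gaussian prior that barely changes the target and has $\operatorname{tr}\Sigma=\tilde O(d^2)$ (Proposition 5). This replaces covariance estimation, which takes at least $d$ samples.
- We deduce that a fixed number of devices can sample a general log-concave posterior with $\tilde O(d^2)$ bits (Theorem 2 and Corollary 1).

### 1.3 Paper organization

Section 2 states the problem and collects standard facts. Section 3 treats Gaussian priors. Section 4 presents the main algorithm and its complexity, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Mathematical problem

Device $i\in\{1,\dots,n\}$ holds a convex, lower semicontinuous function $f_i:\mathbb R^d\to[0,\infty]$. The target is
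$$\pi\propto\exp(-F),\qquad F=\sum_{i=1}^n f_i .$$

**Assumption 1.** There are known numbers $r,R,M>0$ such that $F=\infty$ outside the ball of radius $R$ about the origin, and $F\le M$ on some unknown ball of radius $r$.

This assumption only fixes the scale. A target with unbounded support can be truncated to a ball that carries almost all of its mass.

Each device exchanges bits with a server. The cost of a protocol is the worst-case number of bits that one device sends and receives. All parties share a source of randomness, and local computation is free and exact. A quantity is *public* if every party can compute it.

The notation $\tilde O$ hides powers of the logarithms of $n$, $d$, $1/\varepsilon$ and the scale parameters. The letter $C$ denotes a sufficiently large absolute constant, and $\mathbb B$ is the closed Euclidean unit ball.

### 2.2 Log-concavity and optimal transport

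We write $\mathrm{KL}$ for relative entropy, $\mathsf S$ for differential entropy and $W_2$ for the quadratic Wasserstein distance. We use the following facts.

**(F1)** If $\mathcal E$ is convex on $\mathbb R^m$ with minimum $0$, and $\nu\propto e^{-\mathcal E}$, then $\mathbb E_\nu e^{\mathcal E/2}\le 2^m$. This follows from $\mathcal E((x+x^*)/2)\le\mathcal E(x)/2$, where $x^*$ is a minimizer.

**(F2)** A nonnegative log-concave variable $s$ with mean $a$ satisfies $\mathbb P(s\ge a)\ge1/e$ [19] and $\mathbb E s^k\le k!\,a^k$ for integers $k\ge1$ [4].

**(F3)** The Donsker–Varadhan inequality states that $\mathbb E_\rho f\le \mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^f$.

**(F4)** If $\nu$ is $1$-strongly log-concave, then $\frac12W_2^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu)$. For $a\in[0,1]$ and standard Gaussian $Z$, the step $v\mapsto av+\sqrt{1-a^2}\,Z$ multiplies the relative entropy to $\mathcal N(0,I)$ by at most $a^2$ [3].

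**(F5)** Suppose that $\mathbb B$ is the *John ellipsoid* of a polytope $P$, meaning its inscribed ellipsoid of largest volume. Then $P\subset d\,\mathbb B$. Moreover, $P$ has facet inequalities $\langle u_j,x\rangle\le1$ with $|u_j|=1$, and there are weights $c_j>0$, such that [15]
$$\sum_j c_ju_ju_j^\top=I,\qquad\sum_jc_ju_j=0,\qquad\sum_jc_j=d .$$

## 3 Federated sampling with a Gaussian prior

In this section $\Sigma\succ0$ is public and the target is proportional to
$$\exp\Big(-\tfrac12x^\top\Sigma^{-1}x-\varphi(x)\Big),\qquad \varphi=\sum_{i=1}^n\varphi_i. \tag{1}$$
Device $i$ holds $\varphi_i$. We assume that $\varphi$ is convex, and that $\varphi$ and every $\varphi_i$ are $G$-Lipschitz. Until the proof of Theorem 1 we also take these functions to be smooth. That proof removes the restriction.

### 3.1 A Langevin chain with unequal frictions

Let $U$ be a potential on $\mathbb R^m$ and $\Gamma\succeq I$ a diagonal friction matrix. With independent standard Gaussians $Z_k$, consider
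$$
\begin{aligned}
X_k&=X_{k-1}+hV_{k-1},\\
\tilde V_k&=V_{k-1}-h\nabla U(X_k),\\
V_k&=(I-h\Gamma)\tilde V_k+\big(I-(I-h\Gamma)^2\big)^{1/2}Z_k .
\end{aligned}\tag{2}
$$
Let $\rho_k$ be the law of $(X_k,V_k)$, and let $\nu\propto\exp(-U(x)-|v|^2/2)$.

**Proposition 1.** *Assume that $\nabla U$ is $L$-Lipschitz and that $U(x)-\frac12x^\top\Gamma x$ is convex. Let $B\ge\max\{m,\mathrm{KL}(\rho_0\|\nu)\}$ and $\varepsilon\in(0,1)$. If $1/h$ is an integer and $h\le\varepsilon/(CLB)$, then $\mathrm{KL}(\rho_k\|\nu)\le\varepsilon$ whenever $kh\ge C\log(2B/\varepsilon)$.*

Strongly curved directions can therefore be given large friction, and hence large noise, without slowing convergence. Smoothness affects only the step size, and the communication cost will not depend on the step size.

### 3.2 Public and private parts of the state

Choose coordinates in which $\Sigma=\operatorname{diag}(\sigma_j^2)$, and put
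$$N=1+G\sqrt{\operatorname{tr}\Sigma}.$$
Let $\lambda_j$ be the least power of two that is at least $2+N\sigma_j^2/\operatorname{tr}\Sigma$. Then
$$\sum_j\lambda_j\le4d+2N,\qquad \lambda_{\max}\le6N,\qquad \frac{\sigma_j^2}{\lambda_j}\le\frac{\operatorname{tr}\Sigma}{N}. \tag{3}$$
Define $\beta_j\in[1,4/3]$ by $1/\beta_j+1/\lambda_j^2=1$, and set
$$U(y,z)=\tfrac12\sum_j\big(\beta_jy_j^2+\lambda_j^2z_j^2\big)+\varphi\big(\Sigma^{1/2}(y+z)\big).$$
If $(y,z)$ has density proportional to $e^{-U}$, then $x=\Sigma^{1/2}(y+z)$ has law (1).

We run (2) with friction $1$ on $y_j$ and friction $\lambda_j$ on $z_j$. Write $(v,w)$ for the velocity of $(y,z)$. Dropping the index $j$, one step reads
$$
\begin{aligned}
y^+&=y+hv,& v^+&=(1-h)(v-h\beta y^+-hg)+\varsigma_1Z,\\
z^+&=z+hw,& w^+&=(1-h\lambda)(w-h\lambda^2z^+-hg)+\varsigma_\lambda Z'.
\end{aligned}\tag{4}
$$
Here $\varsigma_\lambda^2=1-(1-h\lambda)^2$, and $g=\sum_ig^i$ with $g^i=\Sigma^{1/2}\nabla\varphi_i(x^+)$.

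The state is stored as
$$(y,z,v,w)=(\bar y,\bar z,\bar v,\bar w)+\sum_i(e^i,-e^i,p^i,-p^i). \tag{5}$$
The barred part is public, and $(e^i,p^i)$ is held by device $i$. The private parts cancel in $y+z$, so the position $x$ is public.

The public part follows (4) with $g=0$ and with $Z'$ replaced by an input $\zeta$. Device $i$ computes
$$
\begin{aligned}
e^{i+}&=e^i+hp^i,\\
p^{i+}&=(1-h)(p^i-h\beta e^{i+}-hg^i),\\
a^i&=\big[p^{i+}-(1-h\lambda)(p^i-h\lambda^2e^{i+}+hg^i)\big]/\varsigma_\lambda .
\end{aligned}\tag{6}
$$
Put $a=\sum_ia^i$. The private parts start at zero.

Whenever the time $kh$ is a multiple of $1/\lambda_j$, coordinate $j$ is *flushed*. Each device rounds $(e^i_j,p^i_j)$ to multiples of $\theta/n$, where $\theta=(d\lambda_{\max}^3)^{-1/2}$. It uploads the rounded values and keeps the remainders. The server broadcasts the two sums, and the public part absorbs them so that (5) is unchanged.

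**Proposition 2.** *Let $h\le1/\lambda_{\max}$ be a power of two. If $\zeta=Z'+a$ at every step, then (5) follows (4) exactly. Moreover, for arbitrary inputs $(Z,\zeta)$, every step satisfies*
$$\max\{|a|^2,|a^1|^2,\dots,|a^n|^2\}\le ChN\log(6N).$$

The private forces thus reach the public trajectory only as a small shift of its noise. Over a time interval of length about $1/N$, one rejection test can produce this shift.

### 3.3 The protocol

Let $\delta=(\varepsilon/(2ndN))^C$, and let $\tau$ be the largest power of two with
$$\tau\le\frac1{CN\log(6N)\log(n/\delta)}.$$

**Algorithm 1 (Hidden-Momentum Langevin).**

1. Draw the public state from the Gaussian law obtained by setting $\varphi=0$ in $\nu$.
2. For each block of duration $\tau$, up to time $T=\lceil C\log(1/\delta)\rceil$:
   - (a) Draw shared standard Gaussian inputs $(Z,\zeta)$ for the whole block, and an independent copy $\zeta'$ of $\zeta$. All parties compute the resulting candidate public path.
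   - (b) Device $i$ runs (6) along this path and stacks its shifts into a vector $\mathbf a^i$. It uploads $\langle\mathbf a^i,\zeta\rangle$ and $\langle\mathbf a^i,\zeta'\rangle$, clipped to $[-1,1]$ and rounded to precision $\delta/n$.
   - (c) The server forms the two sums $\alpha$ and $\alpha'$. It accepts with probability $e^{\alpha-1}\cos\alpha'$, clipped to $[0,1]$, and broadcasts its decision.
   - (d) After a rejection, all parties restart the block with fresh randomness. After $\lceil C\log(1/\delta)\rceil$ trials, they keep the last candidate.
   - (e) The parties perform the flushes that are due.
3. Return $\Sigma^{1/2}(\bar y+\bar z)$.

**Theorem 1.** *With $h$ small enough, and after a local smoothing of the $\varphi_i$, Algorithm 1 returns a public point whose law is within $\varepsilon$ of (1) in total variation. It costs*
$$\big(d+G\sqrt{\operatorname{tr}\Sigma}\big)\cdot\operatorname{polylog}(2ndN/\varepsilon)$$
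*bits per device.*

For comparison, the sampler of Gopi, Lee and Liu [11] uses $\tilde O(1+G^2\|\Sigma\|_{\mathrm{op}})$ value queries. Theorem 1 is linear in $G$, which is what the next section needs.

## 4 John–Langevin

We first consider targets of the form
$$\pi\propto e^{-\langle\ell,x\rangle}\mathbf 1_K(x),\qquad K=K_1\cap\dots\cap K_n. \tag{7}$$
The vector $\ell$ is public, and device $i$ holds the closed convex set $K_i$. We assume that $K\subset R\,\mathbb B$ and that $K$ contains some ball of radius $r$. In this section $\delta=(\varepsilon/\Theta)^C$, where $\Theta=nd(R/r)(2+R|\ell|)$, and $H=2d+2\log(1/\delta)+1$.

**Proposition 3.** *With $\tilde O(d^2)$ bits per device, the parties can find a public closed convex set $K_0$, a public polytope $P$ with $\tilde O(d)$ facets, and public affine coordinates with the following properties. The set $K'=K\cap K_0$ has $\pi(K')\ge1-\delta$. In the new coordinates, $\mathbb B$ is the John ellipsoid of $P$, and*
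$$\tfrac14\mathbb B\subset K'\subset P,\qquad |\langle\ell,x\rangle|\le H\ \text{ on }K'.$$

From now on we use these coordinates, with $\ell$ transformed accordingly, and we replace $K_1$ by $K_1\cap K_0$. Let $\pi'$ be $\pi$ conditioned on $K'$. Take $(u_j,c_j)_{j\le m}$ from (F5). The slacks $s_j(x)=1-\langle u_j,x\rangle$ satisfy
$$s_j\ge0\ \text{ on }K',\qquad\sum_jc_js_j(x)=d. \tag{8}$$
For positive weights $\omega=(\omega_j)$, define
$$q_\omega(x)=\frac1{2d}\sum_j\frac{c_j\langle u_j,x\rangle^2}{\omega_j},\qquad\pi_\omega\propto\pi'e^{-q_\omega}.$$

**Proposition 4.** *For public $\omega$, the parties can produce a public point of $K'$ whose law is within $\delta$ of $\pi_\omega$ in total variation, using*
$$\tilde O\Big(d+nd\sqrt{d\textstyle\sum_jc_j\omega_j}\Big)$$
*bits per device.*

We can therefore afford weights with $\sum_jc_j\omega_j=\tilde O(d)$. Equal weights of this size need not work, because the mass of $\pi'$ can lie at distance of order $d$ from the origin. Suitable weights are the mean slacks $\mu_j=\mathbb E_{\pi'}s_j$, which are unknown. To measure progress toward them, set
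$$Q(\omega)=\frac1{2d}\sum_j\frac{c_j(1+2\mu_j^2)}{\omega_j}.$$

**Proposition 5.** *We have $\mathbb E_{\pi'}q_\omega\le Q(\omega)$. If $\omega_j'\ge16(1+\mathbb E_{\pi_\omega}s_j)$ for all $j$, then*
$$Q(\omega')\le\tfrac18Q(\omega)+\tfrac5{32}.$$

Samples from $\pi_\omega$ thus improve the weights geometrically, even when $\pi_\omega$ and $\pi'$ are almost disjoint. This leads to our main algorithm.

**Algorithm 2 (John–Langevin).**

1. Run the protocol of Proposition 3. Set $\omega_j=1$ for all $j$, and $k=\lceil3\log(m/\delta)\rceil$.
2. Repeat $\lceil\log_8(12d)\rceil$ times: draw $x_1,\dots,x_k$ independently from $\pi_\omega$ using Proposition 4, and set
$$\omega_j\leftarrow16\Big(1+\sum_{t=1}^ks_j(x_t)\Big).$$
3. Set $\omega\leftarrow3k^2\omega$.
4. Draw $x$ from $\pi_\omega$ and return it with probability $\min\{1,e^{q_\omega(x)-1}\}$. Otherwise repeat this step. Return the origin after $\lceil C\log(1/\delta)\rceil$ failures.

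**Theorem 2.** *Algorithm 2 returns a public point whose law is within $\varepsilon$ of (7) in total variation. It costs $nd^2\operatorname{polylog}(\Theta/\varepsilon)$ bits per device.*

Taking $\ell=0$ gives uniform sampling from an intersection of convex sets. Passing to epigraphs gives the general case.

**Corollary 1.** *Under Assumption 1, the parties can sample $\pi\propto\exp(-F)$ to total variation error $\varepsilon$ with*
$$n(d+n)^2\cdot\operatorname{polylog}\big(nd(R/r)(2+M)/\varepsilon\big)$$
*bits per device. For a fixed number of devices, the total is $\tilde O(d^2)$ bits.*

Sampling is at least as hard as optimization. By (F1), a sample from $\exp(-tF)$ with $t=(2d+6)/\gamma$ minimizes $F$ to within $\gamma$ with probability at least $0.9$, and this rescaling changes only the logarithmic factors. An exponent below $2$ in Corollary 1 would therefore also improve the two-device optimization bound of [25].

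## 5 Conclusion

For a fixed number of devices, general log-concave sampling can be done within the communication budget of the cutting-plane method, up to logarithmic factors.

Three questions remain. First, we do not prove an unconditional quadratic lower bound. Second, the cost per device in Theorem 2 is linear in $n$, because the constraint penalties of all devices are added. Third, our model does not charge for local computation. In particular, each device tests whether its set contains a given ellipsoid. This is easy for explicit polytopes, but not for sets given by an oracle.

## References

[1] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[2] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

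[4] R. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.

[5] A. Beskos and G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

[6] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[7] Y. Chen, T. Georgiou and M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.*, 2016.

[8] W. Deng et al. On convergence of federated averaging Langevin dynamics. arXiv:2112.05120.

[9] I. Gentil, C. Léonard and L. Ripani. About the analogy between optimal transport and minimal entropy. *Ann. Fac. Sci. Toulouse*, 2017.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

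[11] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[12] A. Grigor'yan. Integral maximum principle and its applications. *Proc. Roy. Soc. Edinburgh A*, 1994.

[13] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory*, 2010.

[14] H. Jia, A. Laddha, Y. T. Lee and S. Vempala. Reducing isotropy and volume to KLS. arXiv:2008.02146.

[15] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[16] Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC, 2025.

[17] R. Li, H. Zha and M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. ICML, 2022.

[18] J. Liang, L. Wang, G. Lin and Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.

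[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[20] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.

[21] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[22] F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[23] L. Sun, A. Salim and P. Richtárik. Federated learning with a sampling algorithm under isoperimetry. arXiv preprint, 2022.

[24] S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.

[25] J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[26] S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. SODA, 2020.

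[27] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[28] M. Vono, V. Plassier, A. Durmus, A. Dieuleveut and E. Moulines. QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. AISTATS, 2022.

[29] H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We need a lower bound on the transport cost of a coupling with large entropy. It follows from the dynamic formulation of the Schrödinger problem [7, 9]. We give a direct proof by the integral maximum principle [12].

**Lemma 1.** *Let $X,Y\in\mathbb R^m$ have a joint density, finite second moments, and finite joint and marginal entropies. Let $W_2$ be the distance between their laws. For every $s>0$,*
$$\tfrac12W_2^2\le\tfrac12\mathbb E|X-Y|^2-s\Big[\mathsf S(X,Y)-\tfrac12\mathsf S(X)-\tfrac12\mathsf S(Y)-\tfrac m2\log(2\pi s)\Big].$$

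*Proof.* Let $p,q$ be the densities of $X,Y$, and let $f$ be bounded and Lipschitz. The Hopf–Lax transform
$$f_t(y)=\inf_x\{f(x)+|x-y|^2/(2t)\}$$
is bounded and jointly Lipschitz, and $\partial_tf_t+\frac12|\nabla f_t|^2=0$ almost everywhere.

Let $\partial_tu_t=\frac12\Delta u_t$ with $u_0=\sqrt p\,e^{-f}\in L^2$. Integration by parts gives, for almost every $t>0$,
$$\frac d{dt}\int u_t^2e^{2f_t}=-\int|\nabla u_t+u_t\nabla f_t|^2e^{2f_t}\le0 .$$
Hence $\|u_se^{f_s}\|_2\le1$. By Cauchy–Schwarz,
$$\iint\sqrt{p(x)q(y)}\;e^{f_s(y)-f(x)}\,(2\pi s)^{-m/2}e^{-|x-y|^2/(2s)}\,dx\,dy\le1 .$$
Jensen's inequality with respect to the law of $(X,Y)$ now gives
$$\mathbb E[f_s(Y)-f(X)]-\frac{\mathbb E|X-Y|^2}{2s}+\mathsf S(X,Y)-\frac{\mathsf S(X)+\mathsf S(Y)}2-\frac m2\log(2\pi s)\le0 .$$
By Kantorovich duality [27], the supremum of the first term over $f$ is $W_2^2/(2s)$. ∎

Let $\nu_x\propto e^{-U}$, and write
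$$H_k=\mathrm{KL}(\rho_k\|\nu),\qquad P_k=\mathrm{KL}(\mathrm{law}(X_k)\|\nu_x),\qquad A_k=\tfrac12W_2^2(\mathrm{law}(X_k),\nu_x).$$
Let $\tilde H_k$ be the relative entropy of $(X_k,\tilde V_k)$ to $\nu$. For a velocity $V$, define
$$\mathcal D(V|X)=\tfrac12\mathbb E|V|^2+\tfrac m2\log(2\pi)-\mathsf S(V|X).$$
This is the mean relative entropy of the conditional law of $V$ to $\mathcal N(0,I)$, so $H_k=P_k+\mathcal D(V_k|X_k)$.

Set $\eta=hLB$ and $k_0=16/h$. We analyze the steps $k\le2k_0+1$, and all $O(\cdot)$ constants are absolute. Note that $\Gamma\preceq LI$.

**Step 1: the discretization error.** Let $\mathcal E(x,v)=U(x)-\min U+|v|^2/2$. By (F1) and (F3), every law $\rho$ satisfies $\mathbb E_\rho\mathcal E\le2\mathrm{KL}(\rho\|\nu)+3m$. Smoothness gives $|\nabla U|^2\le2L\mathcal E$.

The map $(X_{k-1},V_{k-1})\mapsto(X_k,\tilde V_k)$ is a volume-preserving bijection. By convexity of $U$, it increases $\mathcal E$ by at most $h^2|\nabla U(X_k)|^2/2$. Therefore
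$$\tilde H_k\le H_{k-1}+h^2L(2\tilde H_k+3m).$$
The last line of (2) preserves $\nu$, so $\Delta_k:=\tilde H_k-H_k\ge0$.

Since $hL\le1/C$, induction gives $\tilde H_k\le2B$ throughout these steps. Hence all entropies below are finite, the velocities have second moment $O(B)$, and $\mathbb E|\nabla U(X_k)|^2=O(LB)$. It follows that
$$H_k+\sum_{j<i\le k}\Delta_i\le H_j+O(\eta)\qquad(j\le k). \tag{9}$$
Convexity and Cauchy–Schwarz also give
$$\mathbb EU(X_{k\pm1})=\mathbb EU(X_k)+O(\eta),\qquad\mathcal D(V_{k-1}|X_k)=\mathcal D(\tilde V_k|X_k)+O(\eta). \tag{10}$$
The second estimate uses that the two velocities have the same conditional entropy given $X_k$.

**Step 2: dissipation.** Let $b_k=\mathbb E[\tilde V_k|X_k]$. The relative entropy of a law to $\mathcal N(0,I)$ equals half its squared mean plus the relative entropy of its centered version.

Given $X_k$, the friction step decreases the first part by at least $\frac h2b_k^\top\Gamma b_k$. This step is also the composition of the isotropic step in (F4), with $a=1-h$, and another step that preserves $\mathcal N(0,I)$. It therefore removes at least a fraction $h$ of the second part. Thus
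$$\mathcal D(V_k|X_k)\le\mathcal D(\tilde V_k|X_k)\le\Delta_k/h,\qquad\tfrac12\mathbb E\,b_k^\top\Gamma b_k\le\Delta_k/h. \tag{11}$$

**Step 3: the second difference of $A_k$.** Let $Y\sim\nu_x$ be the image of $X_k$ under the optimal transport map. Take $V\in\{V_k,-V_{k-1}\}$ and $X'=X_k+hV$, so that $X'$ is $X_{k+1}$ or $X_{k-1}$. Since $Y$ is a function of $X_k$,
$$\mathsf S(X',Y)\ge\mathsf S(Y)+\mathsf S(V|X_k)+m\log h .$$
Lemma 1 with $s=h^2$ yields
$$\tfrac12W_2^2(\mathrm{law}(X'),\nu_x)\le A_k+h\,\mathbb E\langle X_k-Y,V\rangle+h^2\Big[\mathcal D(V|X_k)+\tfrac12\mathsf S(X')-\tfrac12\mathsf S(Y)\Big].$$

We add this inequality for the two choices of $V$. With $\xi=X_k-Y$, the linear terms satisfy
$$
\begin{aligned}
h^{-1}\mathbb E\langle\xi,V_k-V_{k-1}\rangle
&=-\mathbb E\langle\xi,\nabla U(X_k)\rangle-\mathbb E\,\xi^\top\Gamma b_k\\
&\le\mathbb EU(Y)-\mathbb EU(X_k)-\tfrac12\mathbb E\,\xi^\top\Gamma\xi-\mathbb E\,\xi^\top\Gamma b_k\\
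&\le\mathbb EU(Y)-\mathbb EU(X_k)+\tfrac12\mathbb E\,b_k^\top\Gamma b_k .
\end{aligned}
$$
The middle line uses the convexity of $U(x)-\frac12x^\top\Gamma x$. For the entropy terms,
$$\mathsf S(X_j)-\mathsf S(Y)=\mathbb EU(X_j)-\mathbb EU(Y)-P_j .$$
By (10), the potential terms cancel up to $O(\eta)$. Using (11), we obtain
$$\frac{A_{k+1}-2A_k+A_{k-1}}{h^2}\le\frac{3\Delta_k}h-\frac{P_{k+1}+P_{k-1}}2+O(\eta). \tag{12}$$

**Step 4: summation.** For $1\le j\le2k_0+1$, (9) and (11) give
$$P_j\ge H_{2k_0+1}-\Delta_j/h-O(\eta).$$
Multiply (12) by $k_0-|k-k_0-1|$ and sum over $2\le k\le2k_0$. These weights are at most $k_0$ and add up to $k_0^2$. By (F4) and (9), the left side equals
$$\frac{A_1-2A_{k_0+1}+A_{2k_0+1}}{h^2}\ \ge\ -\frac{2H_0+O(\eta)}{h^2}.$$
Also $\sum_k\Delta_k\le H_0+O(\eta)$. Dividing by $k_0^2$ gives
$$H_{2k_0+1}\le\Big(\frac2{(k_0h)^2}+\frac4{k_0h}\Big)H_0+O(\eta)\le\tfrac12H_0+O(\eta).$$

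Since $\eta\le\varepsilon/C$, the right side is at most $B$, and the argument can be repeated. Each repetition takes time at most $33$, and (9) controls the intermediate steps. This proves the proposition. ∎

### A.2 Proof of Proposition 2

Put $e=\sum_ie^i$ and $p=\sum_ip^i$. The equations for $y,z,v$ in (4) follow from (5) and (6) by linearity. For $w$, the definition of $a$ gives
$$\bar w^+-p^+=(1-h\lambda)\big[(\bar w-p)-h\lambda^2(\bar z^+-e^+)-hg\big]+\varsigma_\lambda(\zeta-a).$$
This is (4) when $\zeta=Z'+a$.

We now bound $a$. The same proof applies to each $a^i$. Expanding (6) in one coordinate,
$$\varsigma_\lambda a/h=(\lambda-1)p+\big[(1-h\lambda)\lambda^2-(1-h)\beta\big]e^+-(2-h-h\lambda)g .$$
Since $\varsigma_\lambda^2\ge h\lambda$,
$$|a|\le\sqrt{h/\lambda}\,\big(\lambda|p|+\lambda^2|e^+|+2|g|\big).$$

Let $J=h\sum|g|$, where the sum is over the last $1/(h\lambda)$ steps, including the current one. Steps before time zero contribute nothing. Just after a flush, $|e|,|p|\le\theta$. Let $e_*$ and $p_*$ be the largest absolute values reached since that flush. Then
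$$p_*\le\theta+J+\beta e_*/\lambda,\qquad e_*\le\theta+p_*/\lambda .$$
As $\beta/\lambda^2\le1/3$ and $\lambda\ge2$, this gives
$$p_*\le\tfrac32J+\tfrac52\theta. \tag{13}$$
Restoring the coordinate index,
$$a_j^2\le Ch\Big(\frac{g_j^2}{\lambda_j}+\frac{(\lambda_jJ_j)^2}{\lambda_j}+\lambda_j^3\theta^2\Big).$$

By (3), at every step $\sum_jg_j^2/\lambda_j\le G^2\operatorname{tr}\Sigma/N\le N$. By Cauchy–Schwarz, $(\lambda_jJ_j)^2$ is at most the average of $g_j^2$ over the window defining $J_j$. Coordinates with the same $\lambda_j$ share this window, so each such group contributes at most $N$ to the sum of the middle terms. There are at most $\log_2(6N)$ groups. Finally, $\sum_j\lambda_j^3\theta^2\le1$. ∎

### A.3 Proof of Theorem 1

**Smoothing.** Each device replaces $\varphi_i(x)$ by $\mathbb E\varphi_i(x+(\delta/N)\Sigma^{1/2}Z)$. This preserves the Lipschitz bounds and the convexity of the sum. It changes $\varphi$ by at most $\delta$, and hence changes the target by $O(\delta)$ in total variation. Afterwards, $\psi(\xi)=\varphi(\Sigma^{1/2}\xi)$ is $N$-Lipschitz and has an $(N^2/\delta)$-Lipschitz gradient.

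**The exact chain.** The potential $U$ of Section 3.2 satisfies the assumptions of Proposition 1, with $m=2d$ and $L=\lambda_{\max}^2+2N^2/\delta$. By Gaussian concentration, the initial relative entropy is
$$\mathbb E\psi(Z)+\log\mathbb Ee^{-\psi(Z)}\le N^2/2 .$$
Take $B=N^2+2d$, and let $h$ be a power of two below both $\tau$ and $\delta^2/(CLB)$. By Proposition 1 and Pinsker's inequality, the exact chain has total variation error $O(\delta)$ at time $T$.

**One block.** Fix the public and private state at the start of a block, and put $\mathbf a=\sum_i\mathbf a^i$. The shift at each step depends only on earlier inputs. By Proposition 2, the inputs of the exact chain therefore have density
$$\exp\big(\langle\mathbf a,\zeta\rangle-|\mathbf a|^2/2\big)$$
with respect to the candidate law. By the choice of $\tau$, on every path
$$|\mathbf a|^2,\ |\mathbf a^i|^2\le\eta_0:=\frac1{4\log(n/\delta)}.$$

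Define
$$W=e^{\langle\mathbf a,\zeta\rangle-1}\cos\langle\mathbf a,\zeta'\rangle .$$
The conditional mean of the cosine given the candidate is $e^{-|\mathbf a|^2/2}$. Hence $\mathbb E[W\mid Z,\zeta]$ is exactly $1/e$ times the desired density.

Each of the $2(n+1)$ inner products of $\mathbf a,\mathbf a^1,\dots,\mathbf a^n$ with $\zeta,\zeta'$ is a sum of conditionally Gaussian martingale increments. Its moment generating function is at most $e^{t^2\eta_0/2}$. Thus $\mathbb EW^2\le1$, and all these inner products lie in $[-1,1]$ except with probability
$$4(n+1)e^{-1/(2\eta_0)}=O(\delta^2).$$

Outside this exceptional event, $W\in[0,1]$ and the implemented acceptance probability $\hat W$ differs from $W$ by $O(\delta)$. Cauchy–Schwarz on the exceptional event then gives $\mathbb E|W-\hat W|=O(\delta)$. A trial is therefore accepted with probability $1/e+O(\delta)$, and the accepted inputs are within $O(\delta)$ of the exact law. The cap on trials adds at most $\delta$.

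The next state is the same function of the inputs in the exact and implemented processes. Coupling block by block gives total error $O(\delta T/\tau)\le\varepsilon$.

**Communication.** There are $T/\tau=\tilde O(N)$ blocks. Each has $O(\log(1/\delta))$ trials, and each trial costs $O(\log(n/\delta))$ bits per device.

By (3), there are $T\sum_j\lambda_j=\tilde O(d+N)$ coordinate flushes. Since $|g^i_j|\le N$, (13) shows that the flushed values have size $O(N)$. Each flush therefore costs $O(\log(nN/\theta))$ bits per device. ∎

### A.4 Proof of Proposition 3

We use a shallow-cut version of the volume bound in [24].

**Lemma 2.** *Suppose that $\mathbb B$ is the John ellipsoid of $P$, and let $|u|=1$. Every ellipsoid in $P\cap\{\langle u,x\rangle\le1/2\}$ has volume at most $e^{-1/100}\operatorname{vol}(\mathbb B)$.*

*Proof.* Suppose that $b+A\mathbb B\subset P$, where $A\succ0$ is symmetric and $\log\det A\ge-0.01$. With $(u_j,c_j)$ as in (F5), the numbers
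$$t_j=1-\langle u_j,b\rangle-u_j^\top Au_j$$
are nonnegative, and
$$0\le\sum_jc_jt_j=d-\operatorname{tr}A\le-\log\det A\le0.01 .$$
The eigenvalues of $A$ therefore satisfy $\sum_i(\alpha_i-1-\log\alpha_i)\le0.01$. This forces $\alpha_i\le1.2$, and in that range $\alpha-1-\log\alpha\ge(\alpha-1)^2/3$. Hence $\|I-A\|_F\le0.18$.

By (F5),
$$b=\sum_jc_j\big(u_j^\top(I-A)u_j-t_j\big)u_j,$$
and $|\sum_jc_j\xi_ju_j|^2\le\sum_jc_j\xi_j^2$ for all scalars $\xi_j$. Thus $|b|\le\|I-A\|_F+0.01\le0.19$. It follows that $\langle u,b\rangle+|Au|\ge0.63$, so the ellipsoid does not lie in the halfspace. ∎

**A test.** Given a public polytope $P$, use coordinates in which its John ellipsoid is $\mathbb B$. Every device reports whether $\frac14\mathbb B\subset K_i$.

If some answer is negative, the server selects one such device. By separation, there is a unit vector $u$ with $\langle u,x\rangle\le1/4$ on $K_i$. The device sends a unit vector $\hat u$ within $1/(4d)$ of $u$, using $O(d\log(2d))$ bits. The server broadcasts it, and $P$ is cut by $\langle\hat u,x\rangle\le1/2$. Since $P\subset d\,\mathbb B$, no point of $K\cap P$ is removed.

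In the original coordinates, let
$$v^*=\min_{x\in K}\langle\ell,x\rangle,\qquad K^*=K\cap\{\langle\ell,x\rangle\le v^*+1\}.$$
Shrinking $K$ toward a minimizer shows that $K^*$ contains a ball of radius $r'=r/(1+2R|\ell|)$. Put $T_0=\lceil100d\log(R/r')\rceil+1$. By Lemma 2, a polytope obtained from $[-R,R]^d$ by $T_0$ cuts cannot contain $K^*$.

**First pass.** If $\ell=0$, set $\hat v=0$. Otherwise, start from $[-R,R]^d$ and run $T_0$ tests. When a test passes, the center $z$ of the John ellipsoid lies in $K$. In that case, record $\langle\ell,z\rangle$ and cut by $\langle\ell,x-z\rangle\le0$. Lemma 2 also covers this cut.

Some cut must remove a point of $K^*$, and only a cut of the latter kind can do so. The smallest recorded value $\hat v$ therefore lies in $[v^*,v^*+1]$.

**Second pass.** Let $K_0=\{\langle\ell,x\rangle\le\hat v+H-1\}$. By (F1),
$$\pi(K\setminus K_0)\le2^de^{-(H-1)/2}\le\delta .$$
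Replace $K_1$ by $K_1\cap K_0$, restart from the cube, and run tests until one passes. Since $P\supset K'\supset K^*$ throughout, this takes at most $T_0$ cuts.

In the final coordinates, $\frac14\mathbb B\subset K'\subset P$. The linear potential varies by at most $H$ on $K'$, and $0\in K'$, which gives the last claim. ∎

### A.5 Proof of Proposition 4

Let $V$ be the matrix with rows $\sqrt{c_j}\,u_j^\top$, and let $\Omega=\operatorname{diag}(\omega_j)$. Then $q_\omega(x)=\frac12x^\top\Sigma^{-1}x$ with $\Sigma=d\,(V^\top\Omega^{-1}V)^{-1}$. Since $V^\top V=I$,
$$\begin{pmatrix}V^\top\Omega V&I\\ I&V^\top\Omega^{-1}V\end{pmatrix}\succeq0 .$$
Taking a Schur complement gives $\Sigma\preceq d\,V^\top\Omega V$, so
$$\operatorname{tr}\Sigma\le d\sum_jc_j\omega_j .$$

The gauge $\gamma_i(x)=\inf\{t>0:x\in tK_i\}$ is convex and $4$-Lipschitz. Proposition 3 also gives $|\ell|\le4H$. Set $\Lambda=2(d+H)$ and
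$$\varphi_i(x)=\Lambda(\gamma_i(x)-1)_++\langle\ell,x\rangle/n .$$
Theorem 1 applies with $G=4n\Lambda+4H=\tilde O(nd)$. Conditioning its target (1) on $K'$ gives exactly $\pi_\omega$. We claim that $K'$ has probability at least $1/2$ under (1).

Let $\mathcal Z(t)=\int_{(1+t)K'}e^{-\langle\ell,x\rangle-q_\omega(x)}dx$. Since $q_\omega$ increases under dilation,
$$\mathcal Z(t)\le(1+t)^de^{tH}\mathcal Z(0)\le e^{\Lambda t/2}\mathcal Z(0).$$
The gauge of $K'$ is $\max_i\gamma_i$. The normalizing constant of (1) is therefore at most
$$\int e^{-\langle\ell,x\rangle-q_\omega-\Lambda(\max_i\gamma_i-1)_+}dx=\int_0^\infty\Lambda e^{-\Lambda t}\mathcal Z(t)\,dt\le2\mathcal Z(0),$$
which proves the claim.

The parties run Algorithm 1 with accuracy $\delta/C$ and check membership in $K'$ with one bit per device. They repeat up to $\lceil C\log(1/\delta)\rceil$ times, and return the origin if every attempt fails. ∎

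### A.6 Proof of Proposition 5

Under both $\pi'$ and $\pi_\omega$, each $s_j$ is nonnegative and log-concave. Since $\langle u_j,x\rangle^2\le1+s_j(x)^2$ on $K'$, (F2) gives $\mathbb E_{\pi'}q_\omega\le Q(\omega)$. Consequently,
$$\mathrm{KL}(\pi'\|\pi_\omega)=\mathbb E_{\pi'}q_\omega+\log\mathbb E_{\pi'}e^{-q_\omega}\le Q(\omega).$$

Let $a_j=\mathbb E_{\pi_\omega}s_j$. By (F2), $\mathbb E_{\pi_\omega}e^{s_j/(2a_j)}\le2$. Applying (F3) gives
$$\mu_j\le2a_j\big(Q(\omega)+1\big)\qquad\text{for every }j.$$
By (8), $\sum_jc_j\mu_j=d$. Therefore
$$Q(\omega')\le\frac1{32}+\frac1d\sum_jc_j\mu_j\,\frac{\mu_j}{16a_j}\le\frac1{32}+\frac{Q(\omega)+1}8 .$$
This is the claimed bound. ∎

### A.7 Proof of Theorem 2

**Communication.** By (8), each update in step 2 gives positive weights with $\sum_jc_j\omega_j=16(k+1)d$. After step 3, this sum is $O(k^3d)$. Every call to Proposition 4 therefore costs $\tilde O(nd^2)$ bits per device, and there are $O(k\log(2d))$ calls.

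**Accuracy.** At a total variation cost of $O(\delta k\log(2d))$, we may treat all calls as exact. By (F2) and a union bound, an update fails the hypothesis of Proposition 5 with probability at most
$$m(1-1/e)^k\le\delta .$$
Condition on the event that no update fails.

Let $\bar x$ be the mean of $\pi'$. By (F5),
$$\sum_jc_j\mu_j^2=d+|\bar x|^2\le d+d^2 .$$
The initial weights thus satisfy $Q(\omega)\le3d$. By Proposition 5, the weights at the end of step 2 satisfy
$$Q(\omega)\le\tfrac14+\tfrac5{28}\le\tfrac12 .$$
For these weights, Minkowski's inequality and (F2) give
$$\|q_\omega\|_{L^k(\pi')}\le\frac1{2d}\sum_j\frac{c_j(1+4k^2\mu_j^2)}{\omega_j}\le2k^2Q(\omega)\le k^2 .$$
After step 3 this norm is at most $1/3$, so $\pi'(q_\omega>1)\le3^{-k}\le\delta$.

Each trial in step 4 succeeds with probability at least $1/e$. The accepted point has density proportional to $\pi'\min\{1,e^{1-q_\omega}\}$. The second factor equals one on $\{q_\omega\le1\}$, so this law is within $\delta$ of $\pi'$. Finally, $\pi'$ is within $\delta$ of $\pi$. The total error is $O(\delta k\log(2d))\le\varepsilon$. ∎

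### A.8 Proof of Corollary 1

Rescale so that $r=1$. On $\mathbb R^{d+n}$, consider the density proportional to
$$\exp\Big(-\sum_it_i\Big)\prod_i\mathbf 1\{t_i\ge f_i(x)\}.$$
Its $x$-marginal is $\pi$, and the minimum of $\sum_it_i$ on its support is at most $M$.

Let $t_{\max}=M+2(d+n)+2\log(2/\varepsilon)$. All $t_i$ are nonnegative, so by (F1), imposing $t_i\le t_{\max}$ for every $i$ changes this law by at most $\varepsilon/2$. The truncated law has the form (7), with
$$K_i=\{(x,t):f_i(x)\le t_i\le t_{\max}\},\qquad|\ell|=\sqrt n .$$

The intersection lies in the ball of radius $R+\sqrt n\,t_{\max}$ about the origin. It contains the product of the ball in Assumption 1 with $[M,M+2]^n$, and hence a unit ball. Apply Theorem 2 in dimension $d+n$ with accuracy $\varepsilon/2$, and return the $x$-component. ∎
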